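# Individual Fairness in Advertising Auctions with Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chawla and Jagadeesan showed that a truthful ad auction can give similar ads to similarly valued users while keeping a constant fraction of the optimal welfare, however many advertisers there are. Their advertisers have no budgets. We ask whether the guarantee survives when two similar audiences are served by separate campaigns with similar budgets, so that the bids for each audience are set in a pacing equilibrium.

It does not, and we determine the loss, including its leading constant. Fix the fairness constraint $f_\ell(\lambda)=1-\lambda^{-2\ell}$ and let the number $k$ of advertisers grow. The best welfare ratio of an anonymous, scale-free, truthful auction that meets this constraint in equilibrium is
$$\Big(\frac{\ell}{8}+o(1)\Big)\frac{(\ln\ln k)^2}{\ln k}.$$
A new auction, Harmonic Threshold Allocation, attains this ratio for liquid welfare. The impossibility also covers pay-your-bid pricing, and it holds even if the two audiences have identical budgets and the platform chooses the equilibria.

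## 1 Introduction

Individual fairness [4] asks that similar people be treated similarly. In online advertising, Chawla, Ilvento and Jagadeesan [2] divide this duty in two. Advertisers must value similar users similarly, and the auction must turn similar values into similar allocations. Chawla and Jagadeesan [1] call the second requirement *value stability*: if every value changes by a factor of at most $\lambda$, no ad's probability may change by more than $f(\lambda)$. Their Inverse Proportional Allocation (IPA) is truthful, is value stable for $f_\ell(\lambda)=1-\lambda^{-2\ell}$, and obtains the fraction
$$\alpha_\ell=\min_{z\in(0,1)}\,(1-z^\ell+z^{\ell+1})$$
of the optimal welfare. This fraction does not depend on $k$. They leave budgets to future work.

An advertiser with a budget *paces*: she multiplies all her values by one factor, chosen so that she does not overspend. Within one campaign this does no harm, because the factor cancels when two users are compared. But advertisers often run separate campaigns for different regions, days or demographic segments. Suppose that Alice and Bob belong to two such audiences. The audiences match person by person, matched people have nearly equal values, and every advertiser gives both audiences the same budget. An auditor would find nothing wrong. Yet each pacing factor depends on all the others, so a small difference in values can grow as it passes from one advertiser to the next.

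**We study auctions that give Alice and Bob similar ads after pacing has reached equilibrium.**

### 1.1 Our contributions

**Fairness in equilibrium.** We call an auction *equilibrium stable* for $f$ if changing all values and budgets by a factor of at most $\lambda$ changes every equilibrium allocation probability by at most $f(\lambda)$. When no budget binds, this is value stability. Our main result gives the exact asymptotic cost of this requirement.

**Theorem 1 (Informal).** *Fix $\ell>0$. Among anonymous, scale-free auctions that are equilibrium stable for $f_\ell$, with truthful or pay-your-bid prices, the best welfare ratio is $(\ell/8+o(1))(\ln\ln k)^2/\ln k$. A truthful auction that always fills the slot attains it.*

The formula comes from a tradeoff. Let $\alpha$ be the welfare ratio, and let one advertiser raise her bid against a large crowd of equal bidders. Her share must rise from about $1/k$ to about $\alpha$ while her log-bid rises by about $A=\ln(1/\alpha)$. Suppose she reaches a small fraction of $\alpha$ after a rise of $w$. Then her payment is steep somewhere, and a chain of budgeted advertisers can use this to amplify a perturbation by a factor of order $(\ln k)/w$. In the remaining range her share has slope about $\alpha/(A-w)$. The unfairness is the product of these two quantities, which is smallest at $w=A/2$.

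**Keeping the guarantees of IPA.** A platform may prefer to keep constant welfare and accept weaker fairness across audiences.

**Theorem 2 (Informal).** *Fix $\gamma\le 1/4$ and $\varepsilon>0$. There is a truthful auction that is value stable for $f_\gamma$, has approximation ratio $(1-\varepsilon)\alpha_\gamma$, and is equilibrium stable for $f_\ell$ with $\ell=O(\log k)$. A constant approximation ratio requires $\ell=\Omega(\log k)$.*

**IPA under budgets.** IPA itself does much worse. For every value of its parameter, changing values by a factor of $1+O(1/k)$ can change an ad's probability by $0.99$. Even two identical audiences can receive different ads.

### 1.2 Other related work

Chawla, Rezvan and Sauerberg [3] extend value stability to several slots. Epasto et al. [5] and Goldberg, Fanti and Shah [6] study related tradeoffs for soft-max functions and selection lotteries. These works do not involve pacing. A logarithmic loss appears in [5] when allocations are compared in $\ell_1$ distance. Ours appears in $\ell_\infty$ distance, where the loss without budgets is constant.

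Pacing equilibria are due to Conitzer et al. [7], who show that under second-price auctions they can be multiple and sensitive to budgets. They are also PPAD-hard to compute [8]. First-price pacing has unique equilibrium multipliers, and its revenue is stable under changes in budgets [9]. Afiouni and Kroer [10] extend uniqueness to other mechanisms with monotone payment rules. We know of no earlier result on how stable each user's equilibrium allocation can be made at a given level of welfare.

We borrow several ideas. Our auction uses the demand curve of IPA, and the profile of one bidder against a crowd comes from the lower bounds in [1, 2]. Borgs et al. [11] perturb bids at random to smooth pacing. Lemma 8 is a diagonal dominance argument of a classical kind [12]. Lemma 9 is the usual accounting for liquid welfare [13, 14]. Giving the leftover to a randomly excluded agent follows Faltings [15].

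### 1.3 Outline for the rest of the paper

Section 2 sets up the model. Section 3 defines the auction and states its guarantees, and Section 4 proves them. Section 5 proves the matching impossibility. Section 6 treats IPA.

## 2 Budgeted Markets and Equilibrium Stability

An *auction* maps bids $b\in\mathbb R_{\ge0}^k$ to probabilities $x_i(b)\ge0$ with $\sum_i x_i(b)\le1$, and to expected payments $p_i(b)$. If $x_i$ is nondecreasing in $b_i$, the auction is truthful under the payments [16]
$$p_i^*(b)=b_ix_i(b)-\int_0^{b_i}x_i(z,b_{-i})\,dz .$$
We call an auction *standard* if:

1. it is anonymous, meaning that it commutes with relabeling the advertisers;
2. it is scale-free: $x(cb)=x(b)$ and $p(cb)=c\,p(b)$ for $c>0$;
3. $x_i$ and $p_i$ are nondecreasing in $b_i$, and continuous on each set of bid vectors with a fixed support;
4. $p_i^*(b)\le p_i(b)\le b_ix_i(b)$.

IPA, capped IPA and proportional allocation [1, 2] are standard, with either truthful or pay-your-bid prices.

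Two nonnegative vectors are *$\lambda$-close* if every entry of each is at most $\lambda$ times the matching entry of the other. An auction is *value stable* for $f$ if $|x_i(b)-x_i(b')|\le f(\lambda)$ for all $i$ whenever $b$ and $b'$ are $\lambda$-close. Its *approximation ratio* is the infimum of $\sum_i b_ix_i(b)/\max_i b_i$ over $b\ne0$.

**Pacing.** A *market* has a finite set of users, values $v_{ui}\ge0$, and budgets $B_i>0$ on expected spending. Under multipliers $\mu\in(0,1]^k$, the bids for user $u$ are $b_u=(\mu_iv_{ui})_i$. We write $x_{ui}=x_i(b_u)$ and $S_i=\sum_u p_i(b_u)$. The vector $\mu$ is a *pacing equilibrium* if $S_i\le B_i$ for all $i$, with equality whenever $\mu_i<1$.

A standard auction always has an equilibrium. Choose $\mu_0\in(0,1)$ with $\mu_0\sum_u v_{ui}<B_i$ for all $i$, and apply Brouwer's theorem to the map $\mu_i\mapsto\operatorname{median}(\mu_0,\ \mu_i+B_i-S_i,\ 1)$.

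In a truthful auction, equilibrium pacing is a best response among all ways of bidding. Suppose it gives advertiser $i$ total value $V_i$, and other bids give value $V'$ at cost $S'\le B_i$. Truthfulness gives $\mu_iV'-S'\le\mu_iV_i-S_i$, so
$$V'-S'\le V_i-S_i+(1/\mu_i-1)(S'-S_i)\le V_i-S_i.$$

**Equilibrium stability.** We identify matched users of the two audiences. Two markets are $\lambda$-close if their values and their budgets are $\lambda$-close.

**Definition.** An auction is **equilibrium stable** for $f$ if, for any two $\lambda$-close markets and any equilibrium of each, $|x_{ui}-x'_{ui}|\le f(\lambda)$ for all $u$ and $i$.

**Liquid welfare.** The *liquid welfare* [13] of an allocation is $\sum_i\min(B_i,\sum_u v_{ui}x_{ui})$. An auction's *liquid ratio* is the infimum, over markets and equilibria, of its liquid welfare divided by the best liquid welfare of any fractional allocation.

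Markets with one user and large budgets show that equilibrium stability implies value stability. They also show that the liquid ratio is at most the approximation ratio. We prove the positive half of Theorem 1 for the liquid ratio and the negative half for the approximation ratio, so the theorem holds for both.

## 3 Harmonic Threshold Allocation and our results

Fix $\gamma\in(0,1/2)$ and $K>0$, and write $a_j=b_j^\gamma$. IPA with parameter $\gamma$ gives advertiser $j$ the share $(1-t/a_j)_+$, where one common threshold $t$ makes the shares sum to $1$. We instead give each advertiser a threshold that depends only on her rivals, and then randomize the bids.

**The base rule.** For a nonempty set $J$ of advertisers with positive bids, let
$$\tau(J)=\frac{|J|}{|J|+1}\cdot\frac{|J|}{\sum_{j\in J}1/a_j}.$$
This is a discounted harmonic mean. Let $t_i$ be the maximum of $\tau(J)$ over sets that omit $i$, or $0$ if there is no such set. Define
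$$x_i^0(b)=(1-t_i/a_i)_+,$$
with $x_i^0=0$ when $b_i=0$. This is nondecreasing in $b_i$ and nonincreasing in the other bids. The truthful payment is $0$ if $a_i\le t_i$, and otherwise
$$p_i^0(b)=t_i\int_{t_i}^{a_i}r^{1/\gamma-2}\,dr. \tag{1}$$

**Definition.** **Harmonic Threshold Allocation** $\mathrm{HTA}(\gamma,K)$ draws independent boosts $\xi_j\ge1$ with $\Pr[\xi_j>r]=r^{-K}$ for $r\ge1$. It runs the base rule on $\xi b=(\xi_jb_j)_j$, so that
$$x_i(b)=\mathbb E\,x_i^0(\xi b),\qquad p_i(b)=\mathbb E\big[p_i^0(\xi b)/\xi_i\big].$$

### 3.1 Feasibility and incentive compatibility

**Lemma 3.** *The base rule satisfies $\sum_i x_i^0\le1$. Moreover, let $b\neq 0$, let $Q$ maximize $\tau(J)$ over all $J$, and put $\tau=\tau(Q)$, $m=|Q|$ and $y_j=1-\tau/a_j$. Then*
$$0\le y_j\le x_j^0\quad(j\in Q),\qquad \sum_{j\in Q}y_j=\frac m{m+1}.$$

*Proof.* Let $W$ be the set of advertisers with positive shares. We may assume $n=|W|\ge2$. Put $G=\sum_{j\in W}1/a_j$. Since $t_i\ge\tau(W\setminus\{i\})$ and $z\mapsto z/(G-z)$ is convex,
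$$\sum_{i\in W}\frac{t_i}{a_i}\ \ge\ \frac{(n-1)^2}{n}\sum_{i\in W}\frac{1/a_i}{G-1/a_i}\ \ge\ \frac{(n-1)^2}{n}\cdot\frac n{n-1}=n-1.$$
So the shares sum to at most $1$.

The inequality $\tau\ge\tau(J)$ is equivalent to $\sum_{j\in J}y_j\le|J|/(|J|+1)$, and equality holds for $J=Q$. If some $j\in Q$ had $y_j<0$, then $m\ge2$ and the set $Q\setminus\{j\}$ would violate this inequality. Finally, $t_j\le\tau$ gives $y_j\le x_j^0$. ∎

For fixed $\xi$, an advertiser with value $v$ has utility $(\xi_iv\,x_i^0-p_i^0)/\xi_i$. This is maximized when her boosted bid is $\xi_iv$, that is, when she bids $v$. Hence HTA is truthful. It is also standard, directly from its definition.

### 3.2 The stability of HTA

**Theorem 4.** *$\mathrm{HTA}(\gamma,K)$ is value stable for $f_\gamma$. It is equilibrium stable for $f_{C\gamma}$, where $C=(2K+3)/(1-2\gamma)$.*

### 3.3 The welfare of HTA

**Theorem 5.** *(a) The approximation ratio of $\mathrm{HTA}(\gamma,K)$ is at least $e^{-(1+\ln k)/K}\min(\alpha_\gamma,1/2)$.*

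*(b) For any $\beta\in(0,1/4]$ and $R>k^{1/K}$, its liquid ratio is at least $\rho/(1+\rho)$, where*
$$\rho=(1-kR^{-K})\,\min\Big(\beta,\ \frac{(1-\beta)^{1/\gamma}}{8R}\Big).$$

For $\gamma\le1/4$ we have $\alpha_\gamma\le\alpha_{1/4}<1/2$. So $K=(1+\ln k)/\varepsilon$ gives the positive half of Theorem 2. For $\varepsilon\le1/2$, part (b) with $R=e$ and $\beta=\gamma$ shows that this auction also has liquid ratio $\Omega(\gamma)$.

HTA can leave the slot empty. The next result removes this feature and gives the positive half of Theorem 1.

**Theorem 6.** *Fix $\ell>0$. For all large $k$ there is a truthful standard auction with $\sum_i x_i=1$ that is equilibrium stable for $f_\ell$ and has liquid ratio at least $(\ell/8-o(1))(\ln\ln k)^2/\ln k$.*

## 4 An analysis of Harmonic Threshold Allocation

Stability rests on two properties of the payments. Rivals cannot raise an advertiser's payment quickly, and the payment grows at most polynomially in her own bid.

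**Lemma 7.** *For every $c\ge1$, the payments of HTA satisfy the following.*

*(P1) If $b'_i=b_i$ and $b_j\le b'_j\le c\,b_j$ for all $j\ne i$, then $p_i(b')\le c^\gamma p_i(b)$.*

*(P2) $p_i(c\,b_i,b_{-i})\le c^{K+1}p_i(b)$.*

*Proof.* For (P1), fix $\xi$. The thresholds satisfy $t_i\le t_i'\le c^\gamma t_i$. In (1), the leading factor grows by at most $c^\gamma$ and the range of integration shrinks. Now average over $\xi$.

For (P2), fix the other boosts, and let $\phi(r)$ be the base payment when $i$ bids $rb_i$. Then
$$\int_1^\infty\phi(cr)\,Kr^{-K-2}\,dr=c^{K+1}\int_c^\infty\phi(r)\,Kr^{-K-2}\,dr\le c^{K+1}\int_1^\infty\phi(r)\,Kr^{-K-2}\,dr .$$
Averaging over the other boosts gives the claim. ∎

**Lemma 8.** *Let a standard auction satisfy (P1) and (P2). In any equilibria of two $\lambda$-close markets, the bid vectors $b_u$ and $b'_u$ are $\lambda^C$-close for every user $u$.*

*Proof.* Let $D=\max_i\max(\mu_i'/\mu_i,\ \mu_i/\mu_i')$ and $\Lambda=D\lambda$. The bids are $\Lambda$-close, so we are done if $D=1$. Otherwise, by symmetry, assume $\mu'_i=D\mu_i$ for some $i$. Then $\mu_i<1$, so $S_i=B_i$.

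Consider a user whom $i$ values positively, with bid vectors $b$ and $b'$. We have $b'_j/\Lambda\le b_j\le\Lambda^2(b'_j/\Lambda)$ for all $j$, and $1\le\Lambda b_i/b'_i\le\lambda^2$. Applying (P1), scale-freeness and (P2) in turn,
$$p_i(b)\le\Lambda^{2\gamma}p_i(b_i,\,b'_{-i}/\Lambda)=\Lambda^{2\gamma-1}p_i(\Lambda b_i,\,b'_{-i})\le\Lambda^{2\gamma-1}\lambda^{2K+2}p_i(b').$$
Summing over users gives
$$B_i\le\Lambda^{2\gamma-1}\lambda^{2K+2}B'_i\le\Lambda^{2\gamma-1}\lambda^{2K+3}B_i.$$
Hence $\Lambda\le\lambda^C$. ∎

*Proof of Theorem 4.* Let $b$ and $b'$ be $\lambda$-close with $b_i>0$, and fix $\xi$. The ratios $t_i/a_i$ at the two profiles are $\lambda^{2\gamma}$-close. So are the numbers $1-x_i^0=\min(1,t_i/a_i)$. These lie in $[0,1]$, so they differ by at most $1-\lambda^{-2\gamma}$. Averaging over $\xi$ gives value stability. By Lemma 8, equilibrium allocations then differ by at most $f_\gamma(\lambda^C)=f_{C\gamma}(\lambda)$. ∎

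For liquid welfare, it suffices that an advertiser who wins little is displaced by rivals who pay enough.

**Lemma 9.** *Suppose that, for some $\rho>0$, a standard auction satisfies*
$$b_ix_i(b)+\sum_{j\ne i}p_j(b)\ge\rho\,b_i\qquad\text{for all }b\text{ and }i. \tag{2}$$
*Then its liquid ratio is at least $\rho/(1+\rho)$.*

*Proof.* Fix an equilibrium with liquid welfare $\mathrm{LW}$. Let $E$ be the set of advertisers whose received value is at least their budget. An advertiser outside $E$ spends less than her budget, so her multiplier is $1$. For each user, apply (2) to the advertiser outside $E$ with the highest value:
$$\rho\max_{i\notin E}v_{ui}\le\sum_{j\notin E}v_{uj}x_{uj}+\sum_{j\in E}p_j(b_u).$$
An empty maximum is $0$. The right sides sum over users to at most $\mathrm{LW}$. The optimum is at most $\sum_{j\in E}B_j+\sum_u\max_{i\notin E}v_{ui}\le(1+1/\rho)\mathrm{LW}$. ∎

*Proof of Theorem 5.* (a) We first analyze the base rule. Scale so that the highest bid is $b_1=1$, and use the notation of Lemma 3. We may assume $1\in Q$, since swapping in the highest bidder does not lower $\tau(Q)$. If $m=1$, the welfare is at least $1/2$.

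Otherwise put $G=\sum_{j\in Q\setminus\{1\}}1/a_j$, so that $\tau=m^2/((m+1)(G+1))$. By Cauchy–Schwarz,
$$\sum_{j\in Q\setminus\{1\}}\frac{y_j}{a_j}\le G-\frac{\tau G^2}{m-1}=\frac{m-1}{m+1}-\frac{(G-m+1)^2}{(m^2-1)(G+1)}\le\frac{m-1}{m+1}.$$
The definition of $\alpha_\gamma$ gives $1-b_j\le(1-\alpha_\gamma)/a_j$. So the welfare is at least
$$\sum_{j\in Q}y_jb_j\ge\frac m{m+1}-(1-\alpha_\gamma)\frac{m-1}{m+1}=\frac{1+(m-1)\alpha_\gamma}{m+1}\ge\min(\alpha_\gamma,1/2).$$

The boosts cost at most a factor of $\max_j\xi_j$. The variables $\ln\xi_j$ are exponential with rate $K$, so $\mathbb E\ln\max_j\xi_j\le(1+\ln k)/K$. Jensen's inequality completes the proof of (a).

(b) We verify (2) with $b_i=1$. With probability at least $1-kR^{-K}$, all boosts are at most $R$. Fix such boosts, and apply Lemma 3 to $\xi b$, for which $a_i\ge1$.

If $x_i^0\ge\beta$, the first term of (2) is large enough. Otherwise $\tau\ge t_i\ge1-\beta$, and $\sum_{j\in Q\setminus\{i\}}y_j\ge1/2-\beta\ge1/4$. Each $j\in Q\setminus\{i\}$ has $1/2\le a_i/2\le t_j\le\tau\le a_j$. By (1),
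$$p_j^0\ \ge\ \frac12\,\tau^{1/\gamma}\int_\tau^{a_j}r^{-2}\,dr=\frac12\,\tau^{1/\gamma-1}y_j\ \ge\ \frac12(1-\beta)^{1/\gamma}y_j.$$
Thus $\sum_{j\ne i}p_j^0/\xi_j\ge(1-\beta)^{1/\gamma}/(8R)$. Averaging over the boosts gives (2), and Lemma 9 applies. ∎

*Proof of Theorem 6.* **Filling the slot.** Choose one advertiser uniformly at random and replace her bid by $0$. Run HTA, and give her the unsold probability for free. The resulting auction is truthful and standard. Its payments are averages of HTA payments, so (P1) and (P2) still hold. Inequality (2) holds with $(1-1/k)\rho$.

We check value stability. Let $b$ and $b'$ be $\Lambda$-close. For HTA, monotonicity, scale-freeness and the substitution used for (P2) give
$$x_i(b')\le x_i(\Lambda^2b_i,b_{-i})\le\Lambda^{2K}x_i(b).$$
So the total probabilities sold are $\Lambda^{2K}$-close, and they differ by at most $f_K(\Lambda)$. A share in the filled auction therefore changes by at most
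$$(1-1/k)f_\gamma(\Lambda)+f_K(\Lambda)/k\le f_{\gamma+K/k}(\Lambda),$$
because $f_\ell(\Lambda)$ is concave and nondecreasing in $\ell$. By Lemma 8, the filled auction is equilibrium stable for $f_{C(\gamma+K/k)}$.

**Choosing the parameters.** Put $A=\ln\ln k$ and
$$R=e^{A/2},\qquad K=\frac{2(\ln k+A)}{A},\qquad \gamma=\frac{(1-1/A)\,\ell}{2K+3},\qquad \beta=\gamma\Big(\frac A2-3\ln A\Big).$$
Then $\gamma\sim\ell A/(4\ln k)$. Since $\gamma$ and $K^2/k$ are both $o(1/A)$, we have $C(\gamma+K/k)\le\ell$ for large $k$.

Also $kR^{-K}=1/\ln k$ and $\beta\sim\ell A^2/(8\ln k)$. Since $\beta^2/\gamma\to0$,
$$\frac{(1-\beta)^{1/\gamma}}{8R}=(1-o(1))\frac{A^3}{8\ln k}\ge\beta$$
for large $k$. The liquid ratio is therefore at least $(1-o(1))\beta$. ∎

## 5 Optimality of Harmonic Threshold Allocation

We now prove the negative halves of Theorems 1 and 2. They hold even if the platform chooses the equilibria. Call an auction *weakly stable* for $f$ if one equilibrium can be selected in each market so that the stability inequality holds among the selected ones.

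**Theorem 10.** *Let a standard auction for $k\ge2$ advertisers have approximation ratio at least $\alpha$ and be weakly stable for $f_\ell$. Let $N=\lfloor k/(2\lceil\ln k\rceil+2)\rfloor$, and let $\varepsilon\in(0,1/2)$ satisfy $\varepsilon\alpha N>2$. Then*
$$(1-2\varepsilon)\,\alpha\ \le\ \frac{\ell\,\big(1+\ln\frac1{\varepsilon\alpha}\big)^2}{8\ln(\varepsilon\alpha N/2)}. \tag{3}$$
*In particular, fixed $\ell$ forces $\alpha\le(\ell/8+o(1))(\ln\ln k)^2/\ln k$, and fixed $\alpha>0$ forces $\ell=\Omega(\log k)$. Furthermore, weak stability for any fixed $f$ with $\lim_{\lambda\to1}f(\lambda)=0$ forces $\alpha\to0$ as $k\to\infty$.*

### 5.1 Amplifying a perturbation

Fix a standard auction and integers $N,T\ge1$ with $2(T+1)N\le k$. Suppose one advertiser bids $e^w$, a crowd of $N$ others bid $1$, and the rest bid $0$. Let $X(w)$ and $P(w)$ be her share and her payment. Both are continuous and nondecreasing.

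Where $P$ is steep, an advertiser who keeps her spending fixed must follow the crowd's bid almost exactly. A group of such followers can then serve as the crowd for another group.

**Lemma 11.** *Suppose $P(w+h)\ge e^sP(w)>0$ for some $w$ and some $h,s>0$. Put $\eta=(h+s/T)/2$. For every $y\in\mathbb R$ and $\zeta>0$, there are two $e^\eta$-close markets with identical budgets, a user $u$ and an advertiser $i$ such that all their equilibria satisfy*
$$x'_{ui}-x_{ui}\ge X(y+2s)-X(y)-\zeta .$$

*Proof.* If $s\le\eta$, take one user and large budgets. Let one advertiser and a crowd have values $e^{y+s}$ and $e^s$ in the first market, and $e^{y+2s}$ and $1$ in the second. This proves the claim in that case.

Now let $s>\eta$. Put
$$g=(s-\eta)/T,\qquad c_t=(t-1)g+\eta\quad(1\le t\le T).$$
Then $0<c_t<s$ and $g+h\le2\eta$. A monotone function takes only countably many values more than once. So we can choose $\nu$ slightly above $P(w)$ for which the equations
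$$P(w_0)=\nu,\qquad P(w_t)=e^{c_t}\nu\quad(1\le t\le T)$$
have unique solutions, all in $(w,w+h)$. In particular, $0<w_t-w_0<h$.

We build markets $M$ and $M'$ that depend on a small $\delta>0$.

**The rising chain.** Take disjoint layers $L_0,\dots,L_T$ of $N$ advertisers each. Members of $L_0$ have budgets larger than their total values in either market. For $t\ge1$, each $i\in L_t$ has budget $\delta^te^{c_t}\nu$ in both markets. She also has her own user, who is valued only by her and by $L_{t-1}$. The values are $\delta^t$ times the following.

| | each member of $L_{t-1}$ | advertiser $i$ |
|---|---|---|
| $M$ | $e^{(t-1)g}$ | $e^{w_t+tg}$ |
| $M'$ | $e^{c_t}$ | $e^{c_t+w_0}$ |

The log-ratio between the markets is $\eta$ in the first column. In the second it is $\eta-g-(w_t-w_0)\in[-\eta,\eta]$.

The *target multiplier* of $L_t$ is $e^{-tg}$ in $M$ and $1$ in $M'$. At the targets, $i$ pays $\delta^tP(w_t)$ for her own user in $M$, and $\delta^te^{c_t}P(w_0)$ in $M'$. Both amounts equal her budget.

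**The falling chain.** Add a disjoint copy of the rising chain with the roles of $M$ and $M'$ exchanged. Any remaining advertisers have zero values and unit budgets.

**The affected user.** Add a user $u$ who is valued by one member $i^*$ of the last rising layer and by the whole last falling layer. The values are $\delta^{T+1}$ times the following.

| | each member of the last falling layer | advertiser $i^*$ |
|---|---|---|
| $M$ | $e^{s}$ | $e^{y+s+Tg}$ |
| $M'$ | $e^{Tg}$ | $e^{y+2s}$ |

Since $Tg+\eta=s$, the log-ratios are $-\eta$ and $\eta$. So the two markets are $e^\eta$-close. At the targets, $i^*$ receives $X(y)$ in $M$ and $X(y+2s)$ in $M'$.

**All equilibria approach the targets.** In either market, let $\mu^*$ be a limit of equilibria along a sequence $\delta\to0$. We show by induction on $t$ that $\mu^*$ equals the target on layer $t$ of each chain. Layer $0$ is never paced.

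For $i\in L_t$, let $\varphi(m)$ be her payment for her own user, divided by $\delta^t$, when she uses multiplier $m$ and $L_{t-1}$ uses its target. The function $\varphi$ is nondecreasing and tends to $\varphi(0)=0$ as $m\to0$. It equals $e^{c_t}\nu$ at her target and nowhere else.

Her other spending is $O(\delta^{t+1})$, because payments never exceed values. By continuity and the induction hypothesis, $S_i/\delta^t\to\varphi(\mu_i^*)$. The equilibrium conditions give $\varphi(\mu_i^*)\le e^{c_t}\nu$, with equality if $\mu_i^*<1$. The inequality shows that $\mu_i^*$ is at most the target. The equality rules out anything smaller.

By compactness, all equilibria tend to the targets as $\delta\to0$. The lemma follows from the continuity of $x$. ∎

### 5.2 Proof of Theorem 10

Take $T=\lceil\ln k\rceil$, and suppose the auction is weakly stable for some function $f$. The approximation guarantee gives $X(w)\ge\alpha-e^{-w}$ for $w\ge0$. So at $W=\ln(1/(\varepsilon\alpha))$ we have $X(W)\ge(1-\varepsilon)\alpha$. Anonymity gives $P(0)\le X(0)<1/N<\varepsilon\alpha/2$. Hence there is $\omega\in(0,W)$ with $X(\omega)=\varepsilon\alpha$.

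Payments are at least the truthful ones, so
$$P(\omega)\ge\int_0^\omega e^w\,dX(w)\ge X(\omega)-X(0)\ge\varepsilon\alpha/2.$$
Thus $P$ rises from $1/N$ to $\varepsilon\alpha/2$ on a subinterval of $[0,\omega]$. Put $\Delta=\ln(\varepsilon\alpha N/2)$, which lies in $(0,T]$.

Cut that subinterval into $n$ equal pieces. On one of them, $P$ grows by a factor of at least $e^{\Delta/n}$. Apply Lemma 11 with $h=\omega/n$ and $s=\Delta/n$, so that $\eta\le(\omega+1)/(2n)$. Weak stability gives
$$X(y+2\Delta/n)-X(y)\le f\big(e^{(\omega+1)/(2n)}\big)\qquad\text{for every }y.$$
Covering $[\omega,W]$ by such steps,
$$(1-2\varepsilon)\alpha\le\Big\lceil\frac{n(W-\omega)}{2\Delta}\Big\rceil\,f\big(e^{(\omega+1)/(2n)}\big). \tag{4}$$

For $f=f_\ell$, use $f_\ell(e^\eta)\le2\ell\eta$ and let $n\to\infty$:
$$(1-2\varepsilon)\alpha\le\frac{\ell\,(W-\omega)(\omega+1)}{2\Delta}\le\frac{\ell\,(W+1)^2}{8\Delta}.$$
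This is (3).

For fixed $\ell$ we may assume $\alpha\ge1/\ln k$, since otherwise the claimed bound already holds. Take $\varepsilon=1/\ln\ln k$. Then $W+1\le(1+o(1))\ln\ln k$ and $\Delta=(1-o(1))\ln k$, which gives the bound.

For fixed $\alpha$, take $\varepsilon=1/4$. Then (3) gives $\ell=\Omega(\log k)$. For a general $f$, also take $n=\lceil\Delta\rceil$. The ceiling in (4) stays bounded while the argument of $f$ tends to $1$, so (4) fails for large $k$. ∎

## 6 Inverse Proportional Allocation under budgets

Under IPA an advertiser's payment starts from zero at a positive bid. Its logarithm is therefore arbitrarily steep, and Lemma 11 applies with any $h>0$.

**Corollary 12.** *Consider IPA with parameter $\ell>0$, with truthful or pay-your-bid prices. Let $k\ge8$ and $T=\lfloor k/4\rfloor-1$. There are two $e^{3/(\ell T)}$-close markets with identical budgets in which some allocation probability differs by more than $0.99$, whichever equilibria are chosen.*

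*Proof.* Take $N=2$. Then
$$X(w)=\Big(\frac{2e^{\ell w}-1}{2e^{\ell w}+1}\Big)_+ .$$
So $P$ vanishes at $y=-(\ln2)/\ell$ and is positive beyond it. The hypothesis of Lemma 11 thus holds for any $h,s>0$, with $w$ just above $y$. Take $s=3/\ell$ and $h=s/T$. Then $X(y+2s)-X(y)=\tanh3>0.99$. ∎

With truthful prices, even identical audiences can be treated differently.

**Proposition 13.** *For every $\ell>0$, truthful IPA has a market with four advertisers and three users in which two equilibria give different allocations. So it is not equilibrium stable for any $f$ with $f(1)=0$.*

*Proof.* Put $q=1/\ell$ and consider the bids $(1,1,c^q)$ with $0<c\le1/2$. The shares are $(1/2,1/2,0)$. For a top bidder to win the share $z$, her rivals' shares must sum to $1-z$. The common threshold must then be $\max\big(z,\frac{(1+z)c}{1+c}\big)$. Her payment is the integral over $z$ of the bid needed to win $z$:
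$$\pi(c)=\int_0^{1/2}\Big(\frac{\max\big(z,\ (1+z)c/(1+c)\big)}{1-z}\Big)^q dz .$$

Let $c=e^{-2\delta}/2$, so that $c/(1+c)=\frac13e^{-4\delta/3+O(\delta^2)}$. The first entry of the maximum is the larger one only on $[c,1/2]$. This interval has length $O(\delta)$, and the two entries differ there by $O(\delta)$. Hence
$$\pi(c)=\pi(1/2)\,e^{-4q\delta/3+O(\delta^2)}.$$
Put $m=e^{-q\delta}$, and fix $\delta>0$ small enough that $\pi(c)<m\,\pi(1/2)$.

Put $\theta=2^{-q}m$. Give the three users the value vectors
$$(1,1,\theta,0),\qquad(\theta,0,1,1),\qquad(\epsilon,\epsilon,\epsilon,\epsilon).$$
Under multipliers $(1,1,m,m)$, advertisers 1 and 2 each spend $\pi(c)+O(\epsilon)$. Advertisers 3 and 4 each spend the same amount $B=m\,\pi(1/2)+O(\epsilon)$. Give every advertiser the budget $B$.

For small $\epsilon>0$ these multipliers form an equilibrium. By symmetry, so does $(m,m,1,1)$. The third user sees ad 1 with probability above $1/4$ in the first equilibrium and below $1/4$ in the second. ∎

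## 7 Future work

The markets in Lemma 11 have budgets of very different sizes, and the affected user accounts for little of the spending. Individual fairness protects such users too, but better guarantees may hold when budgets are comparable. The error term in Theorem 1 decays very slowly, so for realistic $k$ the explicit bounds of Theorems 4 and 5 are the relevant ones. Our impossibility assumes anonymity and scale-freeness, and we have not shown that either can be dropped. It is also open whether throttling, or a central planner who sees the whole market, can restore a guarantee independent of $k$.
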